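\documentclass[letterpaper]{article}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\Bsf}{\mathsf{B}}
\newcommand{\Csf}{\mathsf{C}}
\newcommand{\Osf}{\mathsf{O}}
\newcommand{\Repair}{\textup{\textsc{Repair}}}
\newcommand{\Placement}{\textup{\textsc{Placement}}}
\newcommand{\PlanMod}{\textup{\textsc{PlanMod}}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\post}{\mathrm{post}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\nxt}{\mathrm{next}}
\newcommand{\prv}{\mathrm{prev}}

\begin{document}

\title{A Parameterized Dichotomy for the Reuse of Succinct Plans}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reusing a stored plan pays off most when the plan is long and needs few changes. The fixed-parameter algorithms of de Haan, Roubickova and Szeider add steps only before and after the reused part of an explicitly listed plan. For insertions in the middle, they prove W[P]-completeness under a semantics that skips inapplicable steps.

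We show that under the usual semantics, where every step must be applicable, repair at arbitrary positions is fixed-parameter tractable in the number $L$ of edits and the number $k$ of editable actions. This holds even if the stored plan is exponentially long and is given by macros. For arbitrary SAS+ instances, we find a repair with at most $L$ insertions and deletions in time $k^L(L+1)^{O(L)}N^{O(1)}$, where $N$ is the size of the compressed input.

This result is part of a dichotomy for cases given by a grammar whose plans are executable from a stored initial state. We consider three features: actions that write a variable without reading it, choice among the plans of a context-free library, and reordering of independent steps. With any one feature, repair is fixed-parameter tractable in $k+L$. With any two, it is NP-hard already for $k,L\le 2$.
\end{abstract}

\section{Introduction}

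Case-based planning solves a new task by modifying the solution of an old one. In the classical worst-case sense, this is no easier than planning from scratch \citep{NK95,Lib05}. The approach is meant, however, for situations in which the old solution is complicated and the modification is small. \citet{HRS13} made this assumption precise with parameterized complexity. They showed that reuse is fixed-parameter tractable when the new steps come from a small set of actions and are placed before and after the stored plan, or an infix of it.

Two obstacles separate that result from its motivation. First, a plan usually has to be repaired where it breaks. For insertions at arbitrary positions, de Haan et al.\ obtain W[P]-completeness even with all their parameters combined. Their reduction depends on the convention that an inapplicable step is skipped, so it does not settle the question for plans in which every step must be applicable. Second, the plans that are most expensive to generate may be too long to list. Shortest plans can have exponential length, and planners for several classes with such plans output a hierarchy of macros \citep{GJ08,Jon09}. In such a plan, even one new step has exponentially many possible positions.

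\paragraph{New Contribution}
We overcome both obstacles for the semantics in which all steps must be applicable. The stored case is a grammar whose plans are executable from an old initial state. We may make $L$ edits, each of which inserts or deletes one step, using $k$ designated actions. In the basic problem, the grammar generates a single plan, its order is fixed, and every action has a precondition on each variable that it writes. We lift these restrictions with three features.

\begin{itemize}
\item[$\Bsf$:] actions may write \emph{blindly}, that is, they are arbitrary SAS+ actions.
\item[$\Csf$:] the grammar may contain \emph{choices} and recursion, and any of its plans may be reused.
\item[$\Osf$:] the \emph{order} of independent steps may be changed for free before editing.
\end{itemize}

We prove that repair, parameterized by $k+L$, is fixed-parameter tractable with any one of these features. With any two, it is NP-hard for constant $k$ and $L$. Table~\ref{tab} gives the bounds. The algorithms work on the compressed input, whereas the hardness proofs use plans of polynomial length. Exponential plan length therefore has no influence on where the boundary lies.

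\begin{table}[h]
\centering\small
\begin{tabular}{@{}lll@{}}\toprule
Features & Complexity & \\ \midrule
$\emptyset$, $\{\Bsf\}$ & time $k^L(L+1)^{O(L)}N^{O(1)}$ & Theorem~\ref{thm:B}\\
$\{\Csf\}$ & time $(2k)^LN^{O(1)}$ & Theorem~\ref{thm:C}\\
$\{\Osf\}$ & time $(2k)^LN^{O(1)}$ & Theorem~\ref{thm:O}\\
$\{\Bsf,\Csf\}$, $\{\Csf,\Osf\}$ & NP-hard for $k=L=1$ & Proposition~\ref{prop:C}\\
$\{\Bsf,\Osf\}$, $\{\Bsf,\Csf,\Osf\}$ & NP-hard for $k=L=2$ & Theorem~\ref{thm:BO}\\ \bottomrule
\end{tabular}
\caption{Repair with $L$ edits and $k$ editable actions, on a compressed input of size $N$.}
\label{tab}
\end{table}

The main result is the algorithm for $\Bsf$. It needs no bound on the sizes of actions or domains, so a single edit can interact with distant parts of the plan through arbitrarily many variables. We show that all these interactions reduce to a few monotone or nested threshold functions. We then show that each macro has a small set of positions that suffices for every repair, wherever the macro occurs.

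\section{Preliminaries}

This section fixes our notation for planning, for succinct cases and for parameterized problems.

\paragraph{Planning}
An SAS+ instance $\Pi=(V,I,G,A)$ has a set $V$ of variables with finite domains $D(v)$, an initial state $I$, a partial state $G$ as its goal, and a set $A$ of actions $a=(\pre(a)\Rightarrow\post(a))$. Both components of an action are partial states. The action \emph{writes} the variables of $\post(a)$ and \emph{mentions} the variables of either component. It writes $v$ \emph{blindly} if $v$ occurs in $\post(a)$ but not in $\pre(a)$. We let $\out(a)$ be the partial state that equals $\post(a)$ where this is defined, and $\pre(a)$ on the other mentioned variables. It holds after every application of $a$.

A plan is a sequence of actions, whose occurrences are called \emph{steps}. It is \emph{executable} from a state if the precondition of every step holds when the step is reached. It is a \emph{solution} if it is executable from $I$ and ends in a state that satisfies $G$. We use this semantics throughout. A plan is \emph{executable on $v$ from $\alpha$} if it is executable when all other variables are ignored and $v$ starts with value $\alpha$. Thus executability can be tested one variable at a time.

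Two steps \emph{interfere} if they have the same action, or if one writes a variable that the other mentions. A \emph{reordering} of a plan is a permutation of its steps that keeps the order of every interfering pair. It arises by swapping adjacent non-interfering steps, so it preserves executability.

\paragraph{Succinct Cases}
A \emph{case} consists of a state $J$ and a context-free grammar over $A$, all of whose words are executable from $J$. We assume that the grammar has no useless nonterminals and only rules $X\to YZ$ and $X\to a$. The empty word is avoided by appending a dummy action that mentions no variable.

The grammar is a \emph{macro plan} if it is acyclic and each nonterminal, or \emph{macro}, has one rule. Every infix of a macro plan is a concatenation of linearly many macros. By composing maps bottom-up, we can therefore compute in polynomial time whether a given infix mentions $v$, and which partial map it induces on $D(v)$. Positions are written in binary.

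\begin{example}
Let $a_i$ require $x_i=0$ and $x_1=\dots=x_{i-1}=1$, and let it flip these $i$ bits. The macros $X_1\to a_1$ and $X_i\to X_{i-1}a_iX_{i-1}$ describe a plan $X_n$ that counts from $0$ to $2^n-1$. Suppose that a new goal requires a measurement that is possible at just one value of the counter. One insertion repairs the plan, and exactly one of the $2^n$ positions is suitable.
\end{example}

\paragraph{Parameterized Complexity}
A problem with parameter $\kappa$ is \emph{fixed-parameter tractable} if inputs of size $N$ can be decided in time $f(\kappa)N^{O(1)}$ for a computable $f$. NP-hardness for a constant value of $\kappa$ excludes this unless $\mathrm{P}=\mathrm{NP}$. Likewise, W[2]-hardness excludes it unless $\mathrm{FPT}=\mathrm{W[2]}$. Besides SAT, our reductions start from two problems.

\begin{quote}
\textsc{Monotone-Sat} is satisfiability for CNF formulas in which each clause has only positive or only negative literals. It is NP-complete \citep{GJ79}.
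\end{quote}
\begin{quote}
\textsc{Hitting-Set} asks whether some set of at most $t$ elements meets each of the given sets $S_1,\dots,S_m\subseteq\{1,\dots,n\}$. It is W[2]-complete for the parameter $t$ \citep{DF99}.
\end{quote}

\section{Related Work}

The closest work is that of \citet{HRS13}. Their problem \PlanMod{} allows insertions anywhere in an explicit plan, and $\PlanMod^\star$ also allows a prefix and a suffix to be discarded. \citet{SS22} compute minimum-distance repairs by compilation to optimal planning. \citet{BJ12} and \citet{BJJ14} study the size of compact plans, access to their steps and their verification. Inserting steps into plans generated by a hierarchy goes back at least to \citet{GB11}. Reordering is analyzed by \citet{Bac98} and \citet{AB17}. \citet{OB19} show that it is NP-complete to decide whether one step can be removed from a partial-order plan if orderings may then be added. We are not aware of earlier fixed-parameter algorithms for repairing exponentially long plans.

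Several of our tools come from elsewhere. The merging of intervals and the dynamic programming over connected pieces in Lemma~\ref{lem:prune} follow the permutation pattern algorithm of \citet{GM14}, a precursor of twin-width \citep{BKTW20}. \citet{Hat23} use twin-width to solve constraint problems with few variables over large ordered domains. These algorithms receive their domains explicitly. We instead use merging to shrink the domain after each grammar rule. The edge counts in that lemma are the standard ones for stack and queue layouts \citep{HR92}. The absence of blind writes is the central requirement of the normal form of \citet{PH15}, and Lemma~\ref{lem:pattern} applies the state equation of Petri nets \citep{Mur89}. The last step in Theorem~\ref{thm:O} is the bottom-up method for hierarchical graphs of \citet{LW88}.

\section{Parameterized Complexity of Repairing Succinct Plans}

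For each $R\subseteq\{\Bsf,\Csf,\Osf\}$, we consider the following problem.

\begin{quote}
$R$-\Repair

\emph{Instance:} a planning instance $\Pi=(V,I,G,A)$, a case with initial state $J$, a set $A'\subseteq A$ of $k\ge1$ actions, and an integer $L$ in unary. Unless $\Bsf\in R$, no action writes blindly. Unless $\Csf\in R$, the grammar is a macro plan.

\emph{Question:} Can some word of the grammar, after being reordered if $\Osf\in R$, be turned into a solution of $\Pi$ by at most $L$ edits? An edit inserts or deletes, at any position, one step whose action is in $A'$.
\end{quote}

\noindent We write $N$ for the size of the input. The results of this section combine to give the following classification.

\begin{theorem}\label{thm:main}
If $|R|\le1$, then $R$-\Repair{} is fixed-parameter tractable for the parameter $k+L$. If $|R|\ge2$, then it is NP-hard for Boolean instances with $k,L\le2$. Both statements also hold if only insertions are allowed.
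\end{theorem}

\paragraph{Reusing a macro plan}
We begin with arbitrary actions. It is convenient to separate the choice of edits from the choice of their positions. Number the steps of a plan $c$ by $1,\dots,n$, and its \emph{gaps} by $\frac12,\frac32,\dots,n+\frac12$. A \emph{placement} of the markers $1,\dots,m$ assigns to them gaps $\pi(1)\le\dots\le\pi(m)$.

A \emph{monitor} $(i,j,v,\alpha,\beta)$ consists of markers $i<j$, a variable $v$, a start value $\alpha$ and an optional end value $\beta$. It \emph{holds} if the steps between $\pi(i)$ and $\pi(j)$ are executable on $v$ from $\alpha$, and end with value $\beta$ if $\beta$ is given. The problem \Placement{} asks, for a macro plan and a set of monitors, for a \emph{valid} placement, one in which all monitors hold. The macro plan need not be executable.

There may be many monitors for each pair of markers. We replace them by a few \emph{threshold constraints}. Such a constraint has an \emph{owner} $i$, a \emph{partner} $j$ and a function $f$ from gaps to integers. It is of one of two kinds.
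\begin{itemize}
\item \emph{Monotone:} $i<j$, $f(p)>p$, and $f$ is nondecreasing. The constraint is either $\pi(j)<f(\pi(i))$ or $\pi(j)>f(\pi(i))$.
\item \emph{Nested:} $i<j$, $f(p)>p$, and $p<p'<f(p)$ implies $f(p')\le f(p)$. The constraint is $\pi(j)<f(\pi(i))$. The mirror image, with all these inequalities reversed, is also called nested.
\end{itemize}

\begin{lemma}\label{lem:thresholds}
The monitors between two markers are jointly equivalent to at most four threshold constraints. Their functions can be evaluated on a macro plan in polynomial time.
\end{lemma}
\begin{proof}
Consider one monitor $(i,j,v,\alpha,\beta)$, and let $p=\pi(i)$ and $q=\pi(j)$. Let $\nxt(p)$ be the first step after $p$ that mentions $v$, or $n+1$ if there is none. Let $\prv(q)$ be the last such step before $q$, or $0$ if there is none. We define three further functions.
\begin{itemize}
\item $h(p)=\nxt(p)$ if this is a step that requires a value of $v$ other than $\alpha$. Otherwise $h(p)=n+1$.
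\item $h'(q)=\prv(q)$ if $\beta$ is given and this is a step that leaves a value of $v$ other than $\beta$. Otherwise $h'(q)=0$.
\item $u(p)$ is the first step $y>p$ such that the steps from $p$ up to and including $y$ are not executable on $v$ from any value. If there is none, $u(p)=n+1$.
\end{itemize}
The monitor holds if and only if
\[
q<h(p),\qquad q<u(p),\qquad p>h'(q),\qquad\text{and}\quad q>\nxt(p)\ \text{ if $\beta$ is given and $\beta\ne\alpha$.}
\]
Indeed, if no step between $p$ and $q$ mentions $v$, the first three conditions are true and the fourth expresses the monitor. Otherwise the fourth is true, and the first says that the first mention accepts $\alpha$. That mention determines the subsequent value of $v$, so the second says that the remaining steps are applicable. The third checks the final value.

The functions $\nxt$ and $u$ are nondecreasing. If $p<p'<h(p)\le n$, then $h(p')=h(p)$, so $h$ is nested. Symmetrically, $h'$ is nested.

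To combine all monitors of the pair, take the pointwise minimum of the functions $h$, the minimum of the functions $u$, the maximum of the functions $h'$, and the maximum of the relevant functions $\nxt$. Monotonicity is preserved. So is nestedness: if the minimum at $p$ is attained by $h$ and $p<p'<h(p)$, then the minimum at $p'$ is at most $h(p')\le h(p)$. All these functions can be evaluated by binary search with infix queries.
\end{proof}

A \emph{threshold system} has $m$ markers, an explicit set $P$ of gaps, a list $P_i\subseteq P$ for each marker, and at most four threshold constraints per pair of markers. The functions are given by their values on $P$. A \emph{solution} of the system is a placement that respects the lists and the constraints. The next lemma shrinks $P$ to a size that does not depend on $|P|$, while keeping every marker on the same side of prescribed walls.

\begin{lemma}\label{lem:prune}
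Given a threshold system and a finite set $W$ of integers, we can compute a set $P'\subseteq P$ of size $(2m)^{O(m)}(|W|+1)$ with the following property. For every solution $\pi$, there is a solution $\pi'$ with values in $P'$ such that, for each $i$, no element of $W$ lies between $\pi(i)$ and $\pi'(i)$. The running time is $(2m)^{O(m)}$ times a polynomial in the input size. Within the same time, we can find a solution if one exists.
\end{lemma}
\begin{proof}
There are at most $r=2m^2$ constraints. Put $d=16r$.

\emph{Points and arcs.} We form a linearly ordered set of points. It contains $P$ and, for every constraint $f$ and every $p\in P$, a new point $f[p]$ located at $f(p)$. Points at the same integer are grouped by constraint. Within a group, they are ordered by increasing $p$ if the constraint is monotone, and by decreasing $p$ if it is nested. An element of $P$ compares with $f[p]$ as it does with $f(p)$. Draw an arc between $p$ and $f[p]$. By the definitions and the tie-breaking, no two arcs of one monotone constraint nest, and no two arcs of one nested constraint cross.

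Partition the points into $t$ intervals, called \emph{blocks}. Two different blocks are \emph{adjacent} if an arc joins them. A monotone constraint contributes at most $2t$ adjacencies, because two different adjacencies with the same sum of block indices would come from nested arcs. A nested constraint contributes an outerplanar graph, and hence also at most $2t$ adjacencies. So the degrees of the blocks sum to at most $4rt$.

\emph{Merging.} Start with singleton blocks, whose degrees are at most $r$. For each $w\in W$, protect the boundary between the points located below $w$ and the other points. While $t\ge2(|W|+1)$, at least $t/2$ pairs of consecutive blocks have an unprotected boundary. The degree sums of these pairs total at most $8rt$, so some pair has degree sum at most $d$. Merge that pair. No other degree increases, so all degrees remain at most $d$. We end with fewer than $2(|W|+1)$ blocks, and no element of $W$ separates two gaps of one block.

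\emph{Pieces.} Fix one partition in this sequence. Two placed markers are \emph{close} if their blocks are equal or adjacent. The \emph{components} of a placement are its restrictions to the connected components of this relation. A constraint \emph{leaves} a set $U$ of markers if its owner is in $U$ and its partner is not. A \emph{piece} is a map $\sigma\colon U\to P$ such that
\begin{enumerate}
\item $\sigma$ respects the lists, the order and the constraints within $U$;
\item $U$ is connected under closeness; and
\item for each nested constraint $f$ that leaves $U$, with owner $i$, the point $f[\sigma(i)]$ is outside the block of $\sigma(i)$.
\end{enumerate}
The \emph{type} of the piece records $U$, the block of each $\sigma(i)$, and the block of $f[\sigma(i)]$ for each constraint $f$ that leaves $U$ with owner $i$.

Every component of a solution $\pi$ is a piece. To check condition~3, note that the partner of a nested constraint is placed between $\pi(i)$ and $f[\pi(i)]$. If these two points shared a block, the partner would belong to the component.

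Moreover, replacing a component with domain $U$ by a piece of the same type gives a solution. Only pairs $i\in U$, $j\notin U$ need checking. Their blocks are different, non-adjacent and unchanged, so their order is preserved. For a constraint between them, the threshold point stays in the same block, whichever marker is the owner. That block is equal or adjacent to the owner's block, so it is not the partner's block. Hence the comparison has the same outcome as before.

\emph{Counting types.} There are at most $t\cdot 2^mm^m(d+1)^m$ connected assignments of blocks to sets of markers: choose the set, a spanning tree, the block of its root, and the other blocks in turn. Fix such an assignment and a marker $i\in U$ with block $K$. Let $Q$ be the set of gaps in $K$ that satisfy condition~3 for $i$.

For each constraint $f$ that leaves $U$ with owner $i$, the map $p\mapsto f[p]$ is increasing or decreasing on $Q$. For a monotone constraint, it is increasing. For a nested constraint, all these arcs leave $K$ on the same side and do not cross, so it is decreasing. The point $f[p]$ lies in $K$ or one of its neighbours, so its block changes at most $d$ times as $p$ runs through $Q$. The tuple of these blocks, over all such $f$, therefore takes at most $1+rd$ values. Thus there are at most $(1+rd)^{|U|}$ types per assignment, and $(2m)^{O(m)}t$ types in total.

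\emph{The table.} We maintain a table with at most one piece of each type. The invariant is that, for every solution, there is a solution with the same block for each marker whose components are all in the table. Initially a piece is determined by its blocks, and we store all pieces.

After a merge, go through the connected assignments of new blocks. For each, try its at most $2^m$ refinements to old blocks. For each refinement, try all ways of choosing, for each of its components, an old table entry with the prescribed blocks. There are at most $(1+rd)^m$ ways. Among the resulting unions that are pieces for the new partition, keep one of each type.

To verify the invariant, take a solution whose old components are in the old table. Close markers remain close after a merge, so each new component is a union of old ones. It was therefore examined, and the new table contains a piece of its type. Substitute these pieces one at a time. This keeps all blocks, and it keeps the placement a solution.

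Let $P'$ consist of the gaps used in the final table. It has the required size and property. There are fewer than $(r+1)|P|$ merges, which gives the running time. Finally, if $W=\emptyset$, the process ends with a single block. Every solution then has one component, so the table contains a solution if there is one.
\end{proof}

\begin{lemma}\label{lem:placement}
For a \Placement{} instance of size $N$ with $m$ markers, we can find a valid placement, or report that none exists, in time $(2m)^{O(m)}N^{O(1)}$.
\end{lemma}
\begin{proof}
Let $c_X$ be the plan generated by a macro $X$. An interval $U$ of markers is \emph{inside} an occurrence of $X$ in the derivation tree if its markers are placed at gaps of that occurrence, all earlier markers are at or before its first gap, and all later markers are at or after its last gap. We compute, bottom-up, a set $P(X)$ of gaps of $c_X$ with the following property.
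\begin{quote}
$(*)$ If $U$ is inside an occurrence of $X$ in a valid placement, then the markers of $U$ can be moved to gaps from $P(X)$ in that occurrence, with all other markers fixed, so that the placement is again valid.
\end{quote}
For $X\to a$, take both gaps. For $X\to YZ$, let $P=P(Y)\cup(|c_Y|+P(Z))$. This set satisfies $(*)$: split $U$ into a part inside $Y$ and a part inside $Z$, and move the two parts in turn. It remains to shrink $P$.

For each interval $U$, we build a threshold system on $P$. Its constraints come from Lemma~\ref{lem:thresholds}, applied to $c_X$ and the monitors with both markers in $U$. Its lists come from the monitors $(i,j,v,\alpha,\beta)$ with exactly one marker in $U$.
\begin{itemize}
\item If $i\in U$, we allow $p$ for $i$ only if the part of $c_X$ after $p$ is executable on $v$ from $\alpha$.
\item If $j\in U$, we allow $q$ for $j$ only if the part of $c_X$ before $q$ either does not mention $v$, or is executable on $v$ from some value and ends with $\beta$ (if given).
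\end{itemize}
Let $W$ contain, for each variable, the first and the last step of $c_X$ that mention it. Apply Lemma~\ref{lem:prune}, and let $P(X)$ be the union of the resulting sets over all $U$.

To prove $(*)$, first move $U$ to $P$. Its positions then solve the system. Replace them by the solution provided by Lemma~\ref{lem:prune}. The order of all markers is preserved, and monitors with zero or two markers in $U$ still hold.

Suppose that only the first marker of a monitor is in $U$. It has not crossed the last mention of $v$ in $c_X$. So the old and the new suffix of $c_X$ either both avoid $v$ or have the same last mention of $v$. Both are executable on $v$ from $\alpha$, and they deliver the same value to the rest of the plan.

Suppose that only the second marker is in $U$. Then the old and the new prefix of $c_X$ either both avoid $v$ or have the same first mention of $v$. In the former case nothing changes. In the latter case that mention accepts the incoming value, and the list condition ensures that the rest of the monitor holds. This proves $(*)$.

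We have $|P(X)|\le(2m)^{O(m)}N$ for every $X$, regardless of its depth. This bounds the time spent on each rule. At the start macro, we solve the system for all $m$ markers with the last part of Lemma~\ref{lem:prune}.
\end{proof}

Insertions translate directly into markers. Deletions need more care, since removing a step can expose a value that was written much earlier. We handle them with windows whose ends are placed where the relevant values are known.

\begin{theorem}\label{thm:B}
$\{\Bsf\}$-\Repair{} can be solved in time $k^L(L+1)^{O(L)}N^{O(1)}$, and a repaired plan can be output as a macro plan. The same holds if only insertions are allowed, if a prefix and a suffix of the stored plan may be discarded for free, or both.
\end{theorem}
\begin{proof}
Let $c$ be the stored plan. Number the occurrences of each action in $c$ from left to right.

\emph{Templates.} A template has $m\le2L+2$ markers, of which $1$ is the start and $m$ is the end. Each other marker is an insertion of an action from $A'$, or an endpoint of exactly one window. A \emph{window} $(a,i,j,\ell,\rho)$ has an action $a\in A'$, endpoints $i<j$, a length $\ell\ge1$ and a residue $\rho$ modulo $\ell+1$. The start and the end may also serve as endpoints. The \emph{targets} of the window are the occurrences of $a$ in $c$ whose numbers are not congruent to $\rho$. In a placement, the window deletes its targets between $\pi(i)$ and $\pi(j)$.

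We require that the number of insertions plus the total length of the windows is at most $L$. There are $k^L(L+1)^{O(L)}$ templates, and we build a \Placement{} instance for each.

\emph{Monitors.} Associate an action with every marker. The start has $(\emptyset\Rightarrow I)$. The end has $(G\Rightarrow\emptyset)$ and is regarded as mentioning every variable. An insertion has the inserted action. Any other endpoint of a window for $a$ has the test $(\out(a)\Rightarrow\emptyset)$. We use three families of monitors, each monitor on a fresh variable.
\begin{enumerate}
\item For each $v\in V$ and each pair $i<j$ of markers that are consecutive among those mentioning $v$, there is a monitor on a copy of $v$. Its start value is the value left by marker $i$. Its end value is the one required by marker $j$, if any. The targets of windows whose endpoints $i',j'$ satisfy $i'\le i<j\le j'$ ignore this copy. All other steps act on it as they do on $v$.
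\item For each window $(a,i,j,\ell,\rho)$ and each residue $\rho'\neq\rho$, there is a monitor from $i$ to $j$ with start value $0$ and no end value. The occurrences of $a$ with residue $\rho'$ require $0$ and write $1$. Thus the window deletes at most $\ell$ steps.
\item We add a dummy step at each end of $c$, and a monitor from $1$ to $m$ with start value $0$ and end value $2$. The first dummy changes $0$ to $1$, and the second changes $1$ to $2$. This forces all of $c$ to lie between the start and the end.
\end{enumerate}
The behaviour of a step on the fresh variables depends only on its action and on the residues of its number. Index each macro by the vector of occurrence counts before it, with one count modulo $\ell+1$ for each window. This gives a macro plan over the new variables with $\prod(\ell+1)\le2^L$ copies of each macro. Lemma~\ref{lem:placement} now gives the stated running time.

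\emph{From a placement to a repair.} Take a valid placement. Remove the deleted steps and insert the actions of the markers. If $a$ mentions $v$, then so do both endpoints of every window for $a$. Hence each stretch between consecutive markers mentioning $v$ lies entirely inside or entirely outside that window. It follows that the monitor for this stretch sees exactly the undeleted steps that mention $v$.

The first family therefore says that the resulting sequence is executable on every variable, from $I$ to $G$. Dropping the tests, the dummies, the start and the end leaves a solution obtained by at most $L$ edits. It consists of at most $L+1$ infixes of $c$ and the inserted steps. The deleted steps can be located by counting occurrences in macros, so a macro plan for the solution is computable in polynomial time.

\emph{From a repair to a placement.} Split the deleted occurrences of each action $a$ into maximal runs of consecutive numbers. For a run $s,\dots,s+\ell-1$, create a window of length $\ell$ with $\rho\equiv s-1$. Open it immediately after occurrence $s-1$, and close it immediately after occurrence $s+\ell$. If the respective occurrence is not in the reused plan, use the start or the end instead. Within a gap, put tests before insertions.

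Since $s+\ell\equiv\rho$, the window deletes exactly the run. Its tests succeed, because they directly follow retained occurrences of $a$. So all monitors hold.

To forbid deletions, use only templates without windows. To allow a prefix and a suffix to be discarded, omit the third family and use only the steps between the start and the end.
\end{proof}

An explicit plan is a special macro plan. For the problems of \citet{HRS13}, we obtain the following contrast with their W[P]-hardness result.

\begin{corollary}
If every step of a solution must be applicable, then \PlanMod{} and $\PlanMod^\star$ are fixed-parameter tractable in the number of insertions plus the number of insertable actions. This remains true when the stored plan is given by macros.
\end{corollary}

Neither parameter can be dropped from Theorem~\ref{thm:B}, unless $\mathrm{FPT}=\mathrm{W[2]}$.

\begin{proposition}
$\{\Bsf\}$-\Repair{} is \textup{W[2]}-hard for the parameter $L$, and also for the parameter $k$, even for explicit plans.
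\end{proposition}
\begin{proof}
With an empty stored plan and $A'=A$, the problem asks for a solution of length at most $L$. This is W[2]-hard in $L$ \citep{BCJOS12}.

For $k$, take a \textsc{Hitting-Set} instance $S_1,\dots,S_m\subseteq\{1,\dots,n\}$ with parameter $t$. We use Boolean variables $q_0$, $q_1$, $\mathit{ok}$, $\mathit{fired}$, $\mathit{member}$, $\mathit{done}_i$ and $\mathit{ready}_{i,x}$, for $1\le i\le t$ and $1\le x\le n$.

The stored plan has rounds $0,\dots,M-1$, where $M=m(tn+1)$, which cycle through the $m$ sets. Round $j$ begins with an opening step that requires $q_{j\bmod2}=0$ and writes $0$ to $\mathit{ok}$, $\mathit{fired}$, $\mathit{member}$ and all $\mathit{done}_i$. Then come element steps $x=1,\dots,n$. Step $x$ writes $1$ to all $\mathit{ready}_{i,x}$, writes $0$ to $\mathit{fired}$, and writes to $\mathit{member}$ whether $x$ is in the set of the round. The plan ends with the opening step for $j=M$.

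In $J$, exactly the variables $\mathit{ready}_{i,x}$ are $1$. In $I$, also $q_1=1$. The goal is empty, $L=(t+2)M$, and there are $t+3$ editable actions.
\begin{itemize}
\item $\mathit{pick}_i$ requires $\mathit{done}_i=0$ and $\mathit{ready}_{i,x}=1$ for all $x$. It writes $1$ to $\mathit{done}_i$ and $\mathit{fired}$, and $0$ to $\mathit{ready}_{i,x}$ for all $x$.
\item $\mathit{hit}$ requires $\mathit{fired}=\mathit{member}=1$ and writes $\mathit{ok}=1$.
\item $\mathit{pass}_b$, for $b\in\{0,1\}$, requires $q_b=\mathit{ok}=1$ and all $\mathit{done}_i=1$. It writes $q_b=0$ and $q_{1-b}=1$.
\end{itemize}

Given a hitting set $x_1,\dots,x_t$, insert $\mathit{pick}_i$ after element step $x_i$ in every round. Insert $\mathit{hit}$ after a suitable pick, and a pass at the end of the round. This is a repair.

Conversely, exactly one of $q_0,q_1$ is $1$ at all times, so every round of a repair contains a pass. Hence it contains a hit and exactly one $\mathit{pick}_i$ for each $i$. Let $x_i\in\{0,\dots,n\}$ count the element steps before that pick in the round. The hit shows that some $x_i$ belongs to the set of the round. The value $x_i$ cannot decrease in the next round, because $\mathit{ready}_{i,x_i}$ would still be $0$. So the tuple $(x_1,\dots,x_t)$ changes at most $tn$ times. It is constant during one of the $tn+1$ cycles, and there it meets every set.
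\end{proof}

\paragraph{Reusing a library of plans}
Without blind writes, the edits determine how the repaired execution differs from the stored one, regardless of their positions. This turns repair into a matching problem.

A \emph{pattern} consists of sets $A_0,\dots,A_\ell\subseteq A$ and items $t_1,\dots,t_{\ell+1}$. Each item is an action, called a \emph{letter}, or a partial state, called a \emph{test}. A plan that is executable from $J$ \emph{matches} the pattern if it can be written as $u_0w_1u_1\cdots w_\ell u_\ell w_{\ell+1}$ with $u_i\in A_i^*$, subject to the following. If $t_i$ is a letter, then $w_i=t_i$. If $t_i$ is a test, then $w_i$ is empty and the state reached from $J$ at that point satisfies $t_i$.

A \emph{script} lists edits from left to right, without their positions. There are at most $2(2k)^L$ scripts of length at most $L$.

\begin{lemma}\label{lem:pattern}
Suppose that no action writes blindly. Given a script, we can in polynomial time either conclude that it repairs no plan executable from $J$, or compute a pattern that is matched by exactly those plans executable from $J$ that the script can repair.
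\end{lemma}
\begin{proof}
Encode a state $s$ by the integer vector $\chi(s)=\sum_v e_{v,s(v)}$, with one coordinate for each variable and value. Without blind writes, every application of an action $a$ adds the same vector $\Delta(a)$. Put $\delta_0=\chi(I)-\chi(J)$. Put $\delta_i=\delta_{i-1}+\Delta(a)$ if edit $i$ inserts $a$, and $\delta_i=\delta_{i-1}-\Delta(a)$ if it deletes $a$. Write $\delta_i^v$ for the part of $\delta_i$ that belongs to $v$.

Run the stored plan from $J$ and the edited plan from $I$ side by side. As long as the latter is executable, their states $s$ and $s'$ satisfy $\chi(s')-\chi(s)=\delta_i$ after $i$ edits. A retained step is applicable in $s$. It is therefore applicable in $s'$ exactly if $\delta_i^v=0$ for all $v$ in its precondition. Let $A_i$ be the set of actions with this property.

If edit $i$ deletes $a$, let $t_i=a$. If it inserts $a$, each precondition $s'(v)=\gamma$ is equivalent to $e_{v,s(v)}=e_{v,\gamma}-\delta_{i-1}^v$. This equation either has no solution, in which case we reject the script, or prescribes $s(v)$. The prescribed values form the test $t_i$. The goal gives the final test in the same way. Induction along the plan shows that the matches correspond exactly to the repairs.
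\end{proof}

\begin{theorem}\label{thm:C}
$\{\Csf\}$-\Repair{} can be solved in time $(2k)^LN^{O(1)}$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:pattern}, it suffices to decide in polynomial time whether some word of the grammar matches a pattern.

Let $T(X)$ be the set of variables mentioned in some word of the nonterminal $X$. Each $v\in T(X)$ has the same value $\inn_X(v)$ before every occurrence of $X$ in every derivation. Indeed, we may substitute there a fixed word of $X$ that mentions $v$. The result is executable from $J$, and the first mention of $v$ in that word has a precondition on $v$.

Call $v\in T(X)$ \emph{open} in $X$ if two words of $X$ lead from $\inn_X(v)$ to different values. No step after an occurrence of $X$ mentions an open variable, since the first such step would have to accept both values. We compute $T(X)$, $\inn_X$ and the open variables by fixed-point iteration over the rules. For each variable separately, it records the possible pairs of start and end values, and whether the variable is mentioned.

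View the pattern as an automaton with states $0,\dots,\ell+1$. It has loops for $A_i$ at each $i\le\ell$, and a transition for $t_i$ from $i-1$ to $i$. Tests read no letter. An $(X,i,j)$-\emph{run} is a word of $X$ together with a path from $i$ to $j$ that reads it. The run is \emph{good} if, when the word is executed from $\inn_X$,
\begin{enumerate}
\item every test on the path holds on $T(X)$ at its position, and
\item the final values of the open variables agree with all tests $t_h$ with $h>j$.
\end{enumerate}
In a match, attach each test to a neighbouring step. Every node of the derivation tree then carries a run. This run is good, because open variables do not change afterwards.

Replacing that run by any good run with the same triple gives a match again. Earlier tests are unaffected. Tests within the run hold on $T(X)$ by condition~1, and the other variables are constant there and have the same values as before. Later tests hold on the open variables by condition~2, and all other variables again have the same values as before.

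We now fill a table with at most one good run per triple. First examine the polynomially many runs for the rules $X\to a$. Then, for rules $X\to YZ$, repeatedly concatenate stored runs for $(Y,i,h)$ and $(Z,h,j)$. Store the result if it is good and $(X,i,j)$ has no entry yet. Each new entry is a macro built from two earlier entries, so goodness can be checked in polynomial time.

Suppose that a match exists. By induction on its derivation tree, the triple of every node receives an entry: substituting the entries of the two children gives a match, so their concatenation is good. Substituting at the root shows that the entry for the start symbol and the states $0,\ell+1$ is itself a match. It suffices to check that entry.
\end{proof}

\paragraph{Reusing a plan in a different order}
A macro plan can have doubly exponentially many reorderings. Without blind writes, we can search all of them by one reachability computation per script.

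\begin{theorem}\label{thm:O}
$\{\Osf\}$-\Repair{} can be decided in time $(2k)^LN^{O(1)}$.
\end{theorem}
\begin{proof}
Every reordering is executable from $J$. By Lemma~\ref{lem:pattern}, it suffices to decide in polynomial time whether some reordering matches a pattern.

Number the factors $u_0,w_1,\dots,u_\ell,w_{\ell+1}$ by $1,\dots,m$. We seek a label $\lambda(x)\in\{1,\dots,m\}$ for each stored step $x$, which names its factor. For each variable, the steps that write it form a \emph{chain}, and for each action so do its occurrences. Give every chain a first sentinel with label $0$ and a last sentinel with label $m+1$. The first sentinel for $v$ is regarded as writing $J(v)$. We impose four conditions.
\begin{enumerate}
\item Labels are nondecreasing along chains. The label of a step that mentions $v$ without writing it lies between the labels of the preceding and the following writer of $v$.
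\item If the action of $x$ is not allowed in factor $i$, then $\lambda(x)\ge i$ implies $\lambda(x)\ge i+1$. No action is allowed in the factor of a test.
\item If factor $i$ is a letter $a$, and $x,y$ are consecutive in the chain of $a$, then $\lambda(x)\ge i$ if and only if $\lambda(y)\ge i+1$.
\item Suppose that factor $i$ is a test requiring $v=\gamma$, that $x,y$ are consecutive in the chain of $v$, and that $x$ writes a value other than $\gamma$. Then $\lambda(y)\ge i$ implies $\lambda(x)\ge i$.
\end{enumerate}
Condition~1 says that sorting the steps stably by label is a reordering. Given this, condition~2 restricts the actions in each factor, and condition~3 puts exactly one step in each letter factor. Condition~4 says that the last writer before a test supplies the required value. So a labelling exists exactly if some reordering matches.

We make these conditions local. For each gap and each chain, introduce two unknowns: the label of the last member before the gap, and that of the first member after it. A step outside the chain passes both unknowns unchanged between its two gaps. For a step in the chain, its label equals the second unknown of its left gap and the first unknown of its right gap. Attach each condition on consecutive members $x,y$ to $x$, reading $\lambda(y)$ from the gap after $x$. Every step now imposes conditions only on its own label and its two gaps, and these depend only on its action. The conditions of the sentinels concern only the two outermost gaps.

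All conditions are conjunctions of implications between the constants \emph{true} and \emph{false} and propositions $[z\ge i]$, where $z$ is an unknown or a label. Add the implications $[z\ge i+1]\to[z\ge i]$. The system is satisfiable exactly if its implication graph has no path from \emph{true} to \emph{false}.

For a rule $X\to YZ$, the graph of $X$ is obtained by gluing those of $Y$ and $Z$ along the middle gap and the two constants. For each macro, we store reachability among the constants and the polynomially many propositions of its two outer gaps. This relation is computed from those of $Y$ and $Z$ by transitive closure. At the start macro, we add the conditions of the sentinels and test for a path.
\end{proof}

\paragraph{Combining the features}
It remains to show that no two features can be combined. In the following reductions, all variables are Boolean and $I=J$ is the all-zero state. No editable action occurs in the case, so only insertions are possible.

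\begin{proposition}\label{prop:C}
$\{\Bsf,\Csf\}$-\Repair{} and $\{\Csf,\Osf\}$-\Repair{} are NP-hard for $k=L=1$.
\end{proposition}
\begin{proof}
For $\{\Bsf,\Csf\}$, take a CNF formula and introduce a variable $y_C$ for each clause $C$. The action of a literal blindly writes $y_C=1$ for all clauses that contain it. The grammar chooses one literal for each propositional variable, and then resets all $y_C$ to $0$. The editable action requires all $y_C=1$ and achieves the goal $z=1$. It can be inserted into some word exactly if the formula is satisfiable.

For $\{\Csf,\Osf\}$, take an instance of \textsc{Monotone-Sat}. Use its variables and three new ones $e,f,z$. Let $w_v=(\{v\mapsto0\}\Rightarrow\{v\mapsto1\})$. For each propositional variable $x$, let
\[
n_x=(\{e\mapsto1,x\mapsto0\}\Rightarrow\emptyset),\qquad
p_x=(\{x\mapsto1,f\mapsto0\}\Rightarrow\emptyset).
\]
A word of the grammar begins with $w_e$. It then has, for each negative clause, one step $n_x$ with $x$ chosen from that clause. Next come all $w_x$ for propositional variables $x$. It then has one step $p_x$ for each positive clause, chosen likewise, and it ends with $w_f$. All these words are executable.

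The editable action requires $e=0$, $f=1$ and $z=0$, and achieves the goal $z=1$. It can be inserted exactly if a reordering puts $w_f$ before $w_e$. This is possible unless there is a path $w_e,n_x,w_x,p_x,w_f$ of interfering steps. So a repair exists exactly if the clauses can choose variables with none chosen by both a positive and a negative clause. This is equivalent to satisfiability.
\end{proof}

\begin{theorem}\label{thm:BO}
$\{\Bsf,\Osf\}$-\Repair{} is NP-hard for $k=L=2$, even for explicit plans.
\end{theorem}
\begin{proof}
We reduce from \textsc{Monotone-Sat}. The editable actions are $g_1$ and $g_2$. The action $g_1$ writes $z_1=1$. The action $g_2$ requires $z_1=1$ and achieves the goal $z_2=1$. So a repair inserts $g_1$ and later $g_2$. Let $\lambda(x)\in\{0,1,2\}$ count the inserted steps before a stored step $x$.

Every stored step has its own action. Each row of the following table uses a fresh variable to enforce a condition. All writes are blind, and $x$ precedes $y$ in the stored plan. In the last four rows $x$ and $y$ interfere, which enforces $\lambda(x)\le\lambda(y)$. Subject to this, the repaired plan is executable on the fresh variable exactly if the stated condition holds.

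\begin{center}\small
\begin{tabular}{@{}llll@{}}\toprule
Condition & $x$ & $y$ & Inserted steps\\ \midrule
$\lambda(x)\ge i$ & writes 1 & & $g_i$ requires 0\\
$\lambda(x)<i$ & writes 1 & & $g_i$ requires 1\\
$\lambda(x)\le\lambda(y)$ & writes 1 & writes 1 & \\
$\lambda(y)\ge i\Rightarrow\lambda(x)\ge i$ & writes 1 & writes 0 & $g_i$ requires 0\\
$(\lambda(x),\lambda(y))\ne(0,1)$ & writes 1 & requires 1 & $g_1$ writes 0, $g_2$ writes 1\\
$(\lambda(x),\lambda(y))\ne(1,2)$ & writes 1 & writes 0 & $g_1$ writes 0, $g_2$ requires 0\\ \bottomrule
\end{tabular}
\end{center}

A stored plan built from these rows is executable from $J$. Every labelling that satisfies the conditions yields a repair, by sorting the steps stably by label.

For each propositional variable $v$, create steps $n_v,s_v,p_v$ with
\[
\lambda(s_v)\ge1\Rightarrow\lambda(n_v)\ge1,\qquad \lambda(p_v)\ge2\Rightarrow\lambda(s_v)\ge2.
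\]
For each positive clause on $v_1,\dots,v_q$, create new steps $b_j,r_j$ for $1\le j\le q$, with
\[
\lambda(r_1)\ge1,\quad \lambda(b_q)=0,\quad (\lambda(b_j),\lambda(r_j))\ne(0,1),\quad
\lambda(b_j)\le\lambda(r_{j+1}),\quad \lambda(r_j)\le\lambda(p_{v_j}).
\]
For each negative clause on $v_1,\dots,v_q$, create new steps $r'_j,b'_j$ with
\[
\lambda(r'_1)\le1,\quad \lambda(b'_q)=2,\quad (\lambda(r'_j),\lambda(b'_j))\ne(1,2),\quad
\lambda(r'_{j+1})\le\lambda(b'_j),\quad \lambda(n_{v_j})\le\lambda(r'_j).
\]
Conditions involving $j+1$ apply for $j<q$. The stored plan lists the steps in groups, in the order $b,r,n,s,p,r',b'$.

Suppose that a labelling exists, and set $v$ to true exactly if $\lambda(p_v)=2$. If no $r_j$ of a positive clause had label $2$, then $r_1,b_1,r_2,\dots,b_q$ would successively be forced to have label $1$. This contradicts $\lambda(b_q)=0$, so the clause has a true variable. Symmetrically, some $r'_j$ of each negative clause has label $0$. Then $\lambda(n_{v_j})=0$, hence $\lambda(s_{v_j})=0$, and so $v_j$ is false.

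Conversely, take a satisfying assignment. Label $(n_v,s_v,p_v)$ by $(1,2,2)$ if $v$ is true, and by $(0,0,1)$ otherwise. In each clause, choose an index $h$ of a satisfied literal. For a positive clause, label $(b_j,r_j)$ by $(1,1)$, $(0,2)$ or $(0,0)$ according as $j<h$, $j=h$ or $j>h$. For a negative clause, label $(r'_j,b'_j)$ by $(1,1)$, $(0,2)$ or $(2,2)$ in the same three cases. All conditions are satisfied.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorems~\ref{thm:B}, \ref{thm:C} and~\ref{thm:O} give the tractable cases, with $R=\emptyset$ a special case of $\{\Bsf\}$. Proposition~\ref{prop:C} and Theorem~\ref{thm:BO} give the hard cases, with $\{\Bsf,\Osf\}$ a special case of $\{\Bsf,\Csf,\Osf\}$. If deletions are forbidden, the algorithms skip the templates and scripts that contain them, and the reductions are unchanged.
\end{proof}

\section{Conclusion}

When every step must be applicable, a small number of edits from a small set of actions makes reuse tractable at arbitrary positions of a stored plan. This holds for all SAS+ instances, and for exponentially long plans given by macros. Without blind writes, one can also search a whole context-free library, or all reorderings of a macro plan. Combining any two of the three features makes the problem NP-hard with at most two insertions.

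We do not know whether the factor $(L+1)^{O(L)}$ in Theorem~\ref{thm:B} can be lowered to $2^{O(L)}$. It would also be interesting to extend the classification to contingent plans, where one repair has to work on every branch.

\begin{thebibliography}{99}\small

\bibitem[Aghighi and B\"ackstr\"om(2017)]{AB17}
M.~Aghighi and C.~B\"ackstr\"om. Plan reordering and parallel execution: a parameterized complexity view. In \emph{AAAI}, 2017.

\bibitem[B\"ackstr\"om(1998)]{Bac98}
C.~B\"ackstr\"om. Computational aspects of reordering plans. \emph{JAIR}, 9:99--137, 1998.

\bibitem[B\"ackstr\"om et~al.(2012)]{BCJOS12}
C.~B\"ackstr\"om, Y.~Chen, P.~Jonsson, S.~Ordyniak, and S.~Szeider. The complexity of planning revisited: a parameterized analysis. In \emph{AAAI}, 2012.

\bibitem[B\"ackstr\"om et~al.(2014)]{BJJ14}
C.~B\"ackstr\"om, A.~Jonsson, and P.~Jonsson. Automaton plans. \emph{JAIR}, 51:255--291, 2014.

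\bibitem[B\"ackstr\"om and Jonsson(2012)]{BJ12}
C.~B\"ackstr\"om and P.~Jonsson. Algorithms and limits for compact plan representations. \emph{JAIR}, 44:141--177, 2012.

\bibitem[Bonnet et~al.(2020)]{BKTW20}
\'E.~Bonnet, E.~J. Kim, S.~Thomass\'e, and R.~Watrigant. Twin-width I: tractable FO model checking. In \emph{FOCS}, 2020.

\bibitem[de~Haan et~al.(2013)]{HRS13}
R.~de~Haan, A.~Roubickova, and S.~Szeider. Parameterized complexity results for plan reuse. In \emph{AAAI}, 2013. arXiv:1307.4440.

\bibitem[Downey and Fellows(1999)]{DF99}
R.~G. Downey and M.~R. Fellows. \emph{Parameterized Complexity}. Springer, 1999.

\bibitem[Garey and Johnson(1979)]{GJ79}
M.~R. Garey and D.~S. Johnson. \emph{Computers and Intractability}. Freeman, 1979.

\bibitem[Geier and Bercher(2011)]{GB11}
T.~Geier and P.~Bercher. On the decidability of HTN planning with task insertion. In \emph{IJCAI}, 2011.

\bibitem[Gim\'enez and Jonsson(2008)]{GJ08}
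O.~Gim\'enez and A.~Jonsson. The complexity of planning problems with simple causal graphs. \emph{JAIR}, 31:319--351, 2008.

\bibitem[Guillemot and Marx(2014)]{GM14}
S.~Guillemot and D.~Marx. Finding small patterns in permutations in linear time. In \emph{SODA}, 2014. arXiv:1307.3073.

\bibitem[Hatzel et~al.(2023)]{Hat23}
M.~Hatzel, L.~Jaffke, P.~T. Lima, T.~Masa\v{r}\'{\i}k, M.~Pilipczuk, R.~Sharma, and M.~Sorge. Fixed-parameter tractability of Directed Multicut with three terminal pairs parameterized by the size of the cutset: twin-width meets flow-augmentation. In \emph{SODA}, 2023. arXiv:2207.07425.

\bibitem[Heath and Rosenberg(1992)]{HR92}
L.~S. Heath and A.~L. Rosenberg. Laying out graphs using queues. \emph{SIAM J. Comput.}, 21(5), 1992.

\bibitem[Jonsson(2009)]{Jon09}
A.~Jonsson. The role of macros in tractable planning. \emph{JAIR}, 36:471--511, 2009.

\bibitem[Lengauer and Wanke(1988)]{LW88}
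T.~Lengauer and E.~Wanke. Efficient solution of connectivity problems on hierarchically defined graphs. \emph{SIAM J. Comput.}, 17(6), 1988.

\bibitem[Liberatore(2005)]{Lib05}
P.~Liberatore. On the complexity of case-based planning. \emph{J. Exp. Theor. Artif. Intell.}, 17(3), 2005.

\bibitem[Murata(1989)]{Mur89}
T.~Murata. Petri nets: properties, analysis and applications. \emph{Proc. IEEE}, 77(4), 1989.

\bibitem[Nebel and Koehler(1995)]{NK95}
B.~Nebel and J.~Koehler. Plan reuse versus plan generation: a theoretical and empirical analysis. \emph{Artificial Intelligence}, 76, 1995.

\bibitem[Olz and Bercher(2019)]{OB19}
C.~Olz and P.~Bercher. Eliminating redundant actions in partially ordered plans: a complexity analysis. In \emph{ICAPS}, 2019.

\bibitem[Pommerening and Helmert(2015)]{PH15}
F.~Pommerening and M.~Helmert. A normal form for classical planning tasks. In \emph{ICAPS}, 2015.

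\bibitem[Saetti and Scala(2022)]{SS22}
A.~Saetti and E.~Scala. Optimising the stability in plan repair via compilation. In \emph{ICAPS}, 2022.

\end{thebibliography}

\end{document}
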